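\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gap}{\Delta}
\newcommand{\one}{\mathbf{1}}

\title{On the Complexity of Self-Correction in the BFGS Method\\ for Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How long does the BFGS method need to recover from an initial matrix that is too large? For a convex $L$-smooth objective, an Armijo--Wolfe line search and $B_0=\lambda LI$, we count the iterations needed to halve the function gap as $\lambda\to\infty$, with the dimension and the condition number fixed. Under the Polyak--\L{}ojasiewicz (PL) condition the worst-case count is $\Theta(\lambda^{1/2})$. If the minimizer is also unique, it is of order $\lambda^{1/3}$, up to a factor $\log^{2/3}\lambda$. Under strong convexity it is $\Theta(\log\lambda)$, with no assumption on the Hessian. Thus the PL condition, which gives the same known linear rate as strong convexity, allows exponentially slower self-correction. The upper bounds are explicit and cover every positive definite $B_0$. The last two rest on a shifted log-determinant potential. The polynomial lower bounds rest on an exact formula for the effect of one overestimated direction on a BFGS run.
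\par\medskip\noindent\textbf{Keywords:} Quasi-Newton methods; BFGS; Self-correction; Iteration complexity; Lower bounds.
\par\smallskip\noindent\textbf{Mathematics Subject Classification (2020):} 90C25, 90C53, 90C60.
\end{abstract}

\section{Introduction}

A standard explanation for the success of the BFGS method is that it quickly corrects eigenvalues of its Hessian approximation that are too large \cite{byrd1987global,byrd1989tool}. Powell \cite{powell1986bad} examined this on quadratics in two variables. For strongly convex functions with a regular Hessian, an overestimate delays the local superlinear phase only logarithmically \cite{rodomanov2021new,rodomanov2024global}. Global rates that assume no regularity of the Hessian show a much weaker effect. The linear rate of Jin, Jiang and Mokhtari \cite{jin2024non} for strongly convex $L$-smooth functions carries a factor $e^{\Psi_0/k}$, where $\Psi_0=\tr(B_0/L)-d-\log\det(B_0/L)$. The rate of Krutikov et al.\ \cite{krutikov2023} for exact line searches carries a factor $1+\tr(B_0)/(Lk)$.

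Recently, Ding, Jin, Yang and Zhou \cite{ding2026} removed strong convexity. They proved sublinear rates for smooth convex functions and a linear rate under the Polyak--\L{}ojasiewicz (PL) condition, all with the same factor $e^{\Psi_0/k}$. For $B_0=\lambda LI$, these bounds guarantee no substantial progress for roughly $\lambda/\log\lambda$ iterations. Large values of $\lambda$ arise whenever the default $B_0=I$ meets an objective with a small Lipschitz constant. One may therefore ask how long the delay really is, and whether it too is indifferent to strong convexity.

This note shows that it is not. Let $k_{1/2}$ be the first iteration at which the function gap is less than half its initial value. Fix the line-search parameters, and fix a sufficiently large dimension $d$ and condition number $\kappa=L/\mu$, where $\mu$ is the PL or strong convexity constant. For $B_0=\lambda LI$ and $\lambda\to\infty$, the worst case of $k_{1/2}$ over objectives and Armijo--Wolfe runs is as follows.
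\begin{center}
\begin{tabular}{llll}
\hline
Class of $L$-smooth functions & Upper bound & Lower bound & Results\\
\hline
convex, PL & $\mathcal O(\lambda^{1/2})$ & $\Omega(\lambda^{1/2})$ & Cor.~\ref{cor:halving}, Thm.~\ref{thm:lower}\\
convex, PL, unique minimizer & $\mathcal O(\lambda^{1/3}\log^{2/3}\lambda)$ & $\Omega(\lambda^{1/3})$ & Cor.~\ref{cor:halving}, Thm.~\ref{thm:lower}\\
strongly convex & $\mathcal O(\log\lambda)$ & $\Omega(\log\lambda)$ & Thm.~\ref{thm:strong}, Prop.~\ref{prop:log}\\
\hline
\end{tabular}
\end{center}
Two entries are included for completeness. The first upper bound is a quantitative form of Powell's argument \cite{powell1976}, and the last lower bound is an example in the spirit of \cite{powell1986bad}. To our knowledge the other four entries are new. The cube-root upper bound comes from an estimate that holds for every smooth convex function with a bounded initial sublevel set.

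The upper bounds combine the potential $\log\det(B_k+mLI)$, for a suitable shift $m$, with an identity of Xie \cite[Lemma~2]{xie2026} for the energy $(x_k-z)^\top B_k(x_k-z)$. Besides the usual choice of a minimizer for $z$, we use future iterates and proximal points. The lower bounds prescribe a run first and fit a function afterwards, as in the nonconvex examples of \cite{mascarenhas2004,dai2013perfect}. The run begins with the staircase of \cite[Proposition~4.1]{ding2026} and then follows a snowflake curve, in a way reminiscent of Whitney's example \cite{whitney1935}.

\section{Algorithm setup and key lemmas}

Let $f:\R^d\to\R$ be convex and bounded below, with an $L$-Lipschitz gradient. Write $f^\star=\inf f$, $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $\gap_k=f_k-f^\star$. Starting from $x_0$ and $B_0\succ0$, BFGS sets $x_{k+1}=x_k+s_k$, where
\begin{equation}\label{eq:bfgs}
 s_k=-\alpha_kB_k^{-1}g_k,\qquad y_k=g_{k+1}-g_k,\qquad
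 B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{y_ky_k^\top}{y_k^\top s_k}.
\end{equation}
We use the scalars
\[
 D_k=f_k-f_{k+1},\qquad \delta_k=-g_k^\top s_k,\qquad \sigma_k=y_k^\top s_k,\qquad h_k=g_k^\top B_k^{-1}g_k=\delta_k/\alpha_k .
\]
The step size $\alpha_k>0$ may be any number that meets the Armijo--Wolfe conditions
\begin{equation}\label{eq:AW}
 D_k\ge c_1\delta_k,\qquad \sigma_k\ge(1-c_2)\delta_k, \tag{AW}
\end{equation}
where $0<c_1<c_2<1$ and $c_1<1/2$. Put $\gamma=c_1(1-c_2)$. A statement about iteration $k\ge1$ assumes that $g_0,\dots,g_k$ are nonzero, since otherwise a minimizer has been found. The PL condition with constant $\mu>0$ is $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $B_0/L$. For $m>0$, define
\[
 \Gamma=\sum_j(-\log\lambda_j)_+,\qquad
 \Lambda=\sum_j(\lambda_j-1)_+,\qquad
 E_m=\sum_j\log\Big(1+\frac{(\lambda_j-1)_+}{m}\Big),\qquad
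 \gamma_k=\frac\gamma2e^{-\Gamma/k}.
\]
Thus $\Gamma$ measures underestimation, while $\Lambda$ and $E_m$ measure overestimation. If $B_0\succeq LI$, then $\gamma_k=\gamma/2$.

We recall some standard facts \cite[Chapter~6]{nocedal2006}. Each $B_k$ is positive definite, and
\begin{equation}\label{eq:update}
 B_{k+1}=B_k-\frac{g_kg_k^\top}{h_k}+\frac{y_ky_k^\top}{\sigma_k},\qquad
 \frac{\det B_{k+1}}{\det B_k}=\frac{\sigma_k}{\alpha_k\delta_k}.
\end{equation}
The matrix $B_k-g_kg_k^\top/h_k$ is positive semidefinite and annihilates $s_k$. By cocoercivity \cite[Theorem~2.1.5]{nesterov2018},
\begin{equation}\label{eq:coco}
 \|y_k\|^2\le L\sigma_k .
\end{equation}

\begin{lemma}[Determinant estimate]\label{lem:det}
For any positive numbers $Q_0,\dots,Q_{k-1}$,
\[
 \Big(\prod_{i<k}\frac{D_i}{Q_i}\Big)^{1/k}\ge\gamma_k\Big(\frac1k\sum_{i<k}\frac{Q_i}{h_i}\Big)^{-1}.
\]
\end{lemma}

\begin{proof}
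Obtain $\bar B$ from $B_0$ by raising all eigenvalues below $L$ to $L$. Then $\det\bar B=e^\Gamma\det B_0$ and $B_k\preceq\bar B+\sum_{i<k}y_iy_i^\top/\sigma_i$. Since $\bar B\succeq LI$, \eqref{eq:coco} shows that each rank-one term at most doubles the determinant. Hence $\det B_k\le2^ke^\Gamma\det B_0$. By \eqref{eq:update} and \eqref{eq:AW}, $\det B_{i+1}/\det B_i=\sigma_ih_i/\delta_i^2\ge\gamma h_i/D_i$. The geometric mean of the numbers $D_i/h_i$ is therefore at least $\gamma_k$. Now apply the AM-GM inequality to the numbers $Q_i/h_i$.
\end{proof}

For a shift $m>0$, define
\[
 \rho_i=\frac{g_i^\top(B_i+mLI)^{-1}g_i}{h_i}\in(0,1),\qquad \ell_i=-\log(1-\rho_i)\ge\rho_i .
\]
Roughly, $\rho_i$ is the share of $h_i$ that comes from eigenvalues of $B_i$ above $mL$. The total of these shares depends only logarithmically on $B_0$.

\begin{lemma}[Shifted potential inequality]\label{lem:shift}
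For every $m>0$, we have $\sum_{i<k}\ell_i\le E_m+2k/m$.
\end{lemma}

\begin{proof}
Subtracting $g_ig_i^\top/h_i$ from $B_i+mLI$ multiplies its determinant by $1-\rho_i$ and leaves a matrix that dominates $mLI$. Adding $y_iy_i^\top/\sigma_i$ then multiplies the determinant by at most $1+1/m$. Thus
\[
 \sum_{i<k}\ell_i\le\frac km+\log\frac{\det(B_0+mLI)}{\det(B_k+mLI)}.
\]
The matrix $B_k$ dominates $B_0$ minus a matrix of rank at most $k$. By interlacing, its $j$th largest eigenvalue is at least $L\lambda_{j+k}$ for $j\le d-k$. Its other eigenvalues are positive. The ratio of determinants is therefore at most $\prod_{j\le\min\{k,d\}}(1+\lambda_j/m)\le(1+1/m)^ke^{E_m}$.
\end{proof}

The identity in the next lemma is \cite[Lemma~2]{xie2026}. We repeat its short proof.

\begin{lemma}[Energy estimates]\label{lem:energy}
For $z\in\R^d$, let $V_i(z)=(x_i-z)^\top B_i(x_i-z)$. Then
\begin{align}
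 V_{i+1}(z)&=V_i(z)-\frac{(g_i^\top(x_i-z))^2}{h_i}+\frac{(y_i^\top(x_{i+1}-z))^2}{\sigma_i},\label{eq:energy}\\
 \frac{(g_i^\top(x_i-z))^2}{h_i}&\le\rho_i\big(V_i(z)+mL\|x_i-z\|^2\big).\label{eq:cs}
\end{align}
\end{lemma}

\begin{proof}
The quadratic form of $B_i-g_ig_i^\top/h_i$ takes the same value at $x_i-z$ and $x_{i+1}-z$, because this matrix annihilates $s_i$. This gives \eqref{eq:energy}. Inequality \eqref{eq:cs} is the Cauchy--Schwarz inequality for $B_i+mLI$.
\end{proof}

\section{Best-gradient and function-gap complexity}

We first record that, in all three bounds of \cite{ding2026}, overestimation costs a factor linear in $\Lambda/k$ rather than exponential.

\begin{proposition}[Square-root delay]\label{prop:sqrt}
Let $L_k=L(2+\Lambda/k)/\gamma_k$. Then $\min_{i<k}\|g_i\|^2\le L_k\gap_0/k$. If $\gap_i\le W_0\|g_i\|$ for all $i$, then $\gap_k\le L_kW_0^2/k$. Under the PL condition, $\gap_k\le e^{-2\mu k/L_k}\gap_0$.
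\end{proposition}

\begin{proof}
Since $B_k\succ0$, we have $\sum_{i<k}g_ig_i^\top/h_i\preceq B_0+\sum_{i<k}y_iy_i^\top/\sigma_i$. Taking the trace on the span of $g_0,\dots,g_{k-1}$ gives $\sum_{i<k}\|g_i\|^2/h_i\le L(k+\Lambda)+Lk$. Lemma~\ref{lem:det} with $Q_i=\|g_i\|^2$, followed by AM-GM, yields $\sum_{i<k}D_i/\|g_i\|^2\ge k/L_k$. The three claims follow by bounding the $i$th term, respectively, by
\[
 \frac{D_i}{\min_{j<k}\|g_j\|^2},\qquad W_0^2\Big(\frac1{\gap_{i+1}}-\frac1{\gap_i}\Big),\qquad \frac1{2\mu}\log\frac{\gap_i}{\gap_{i+1}}.\qedhere
\]
\end{proof}

The constant $W_0$ is at most the largest distance from the initial sublevel set to the solution set. If the \emph{diameter} of the sublevel set is used instead, essentially only the square root of the extra factor remains.

\begin{theorem}[Cube-root delay]\label{thm:cube}
Suppose that $\{x:f(x)\le f_0\}$ has diameter $R<\infty$, and let $M=1+\sum_j(\log\lambda_j)_+$. Then
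\begin{equation}\label{eq:cube}
 \gap_k\le\frac{100\,MLR^2}{\gamma_kk}\sqrt{1+\frac{\lambda_1}{k}}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\omega=\sqrt{1+\lambda_1/k}$, and let $x^\star$ be a minimizer. Since $\gap_k\le LR^2/2$, we may assume that $k>100M\omega$. Sum \eqref{eq:energy} with $z=x^\star$. Convexity and \eqref{eq:coco} give
\begin{equation}\label{eq:budget1}
 \sum_{i<k}\frac{\gap_i^2}{h_i}\le V_0(x^\star)+kLR^2\le\omega^2kLR^2 .
\end{equation}

We next obtain a similar bound without $\omega$ by comparing with future iterates. Take $m=k/M\ge1$. Then $E_m\le E_1\le M$, so $\sum_{i<k}\ell_i\le3M$ by Lemma~\ref{lem:shift}. Call an index $i<k$ \emph{exceptional} if $\lfloor\sum_{j\le i}\ell_j\rfloor>\lfloor\sum_{j<i}\ell_j\rfloor$. There are at most $3M$ such indices. The other indices form at most $4M$ maximal intervals, and the $\ell_i$ sum to less than one on each interval.

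Consider one such interval $\{p,\dots,q-1\}$. For $i$ in it, put $F_i=f_i-f_q$, so that $0\le F_i\le g_i^\top(x_i-x_q)$. Lemma~\ref{lem:energy} gives
\[
 (1-\rho_i)\big(V_i(x_q)+mLR^2\big)\le V_{i+1}(x_q)+mLR^2 .
\]
Iterating backward from $V_q(x_q)=0$ shows that $V_i(x_q)+mLR^2\le e\,mLR^2$. By \eqref{eq:cs}, $F_i^2/h_i\le e\rho_imLR^2$. Set $F_i=0$ at the exceptional indices. Then
\begin{equation}\label{eq:budget2}
 \sum_{i<k}\frac{F_i^2}{h_i}\le3eMmLR^2\le9kLR^2 .
\end{equation}
Let $Q_i=\gap_i^2/\omega^2+F_i^2$. Lemma~\ref{lem:det}, together with \eqref{eq:budget1} and \eqref{eq:budget2}, yields
\begin{equation}\label{eq:gm}
 \Big(\prod_{i<k}\frac{D_i}{Q_i}\Big)^{1/k}\ge\frac{\gamma_k}{10LR^2}.
\end{equation}

It remains to bound the same geometric mean from above. Within one interval of indices, the segments $[F_i-D_i,F_i]\subset[0,\infty)$ have disjoint interiors. Hence
\[
 \sum_{p\le i<q}\frac{D_i}{Q_i}\le\int_0^\infty\frac{dt}{\gap_k^2/\omega^2+t^2}=\frac{\pi\omega}{2\gap_k}.
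\]
At an exceptional index, $D_i/Q_i\le\omega^2/\gap_k$. Extract one factor $\omega$ from each exceptional term and apply AM-GM:
\[
 \Big(\prod_{i<k}\frac{D_i}{Q_i}\Big)^{1/k}\le\omega^{3M/k}\,\frac{(2\pi+3)M\omega}{k\gap_k}\le\frac{10M\omega}{k\gap_k}.
\]
The last step uses $\omega^{3M/k}\le e^{3M\omega/k}\le e^{0.03}$. Comparison with \eqref{eq:gm} proves \eqref{eq:cube}.
\end{proof}

\begin{corollary}[Halving times]\label{cor:halving}
Let $LI\preceq B_0\preceq\lambda LI$ with $\lambda\ge2$, and let the PL condition hold with $\kappa=L/\mu$. Then $k_{1/2}=\mathcal O\big(\kappa/\gamma+(\kappa d\lambda/\gamma)^{1/2}\big)$. If the minimizer is unique, then also
\[
 k_{1/2}=\mathcal O\Big(\frac{\kappa d\log\lambda}{\gamma}+\Big(\frac{\kappa d\log\lambda}{\gamma}\Big)^{2/3}\lambda^{1/3}\Big).
\]
The implied constants are absolute.
\end{corollary}

\begin{proof}
Here $\Gamma=0$, $\Lambda\le d\lambda$ and $M\le1+d\log\lambda$. The first claim follows from Proposition~\ref{prop:sqrt}. The PL condition implies $f(x)-f^\star\ge\frac\mu2\dist(x,X^\star)^2$, where $X^\star$ is the solution set \cite[Theorem~2]{karimi2016}. For a unique minimizer this gives $LR^2\le8\kappa\gap_0$, and Theorem~\ref{thm:cube} proves the second claim.
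\end{proof}

\section{Matching lower bounds in fixed dimension}

Both exponents in Corollary~\ref{cor:halving} are attained with a scalar initial matrix.

\begin{theorem}[Polynomial delay]\label{thm:lower}
There is an absolute constant $d$ with the following property. For any line-search parameters $c_1,c_2$ there are $\kappa,c>0$ such that, for every $L>0$ and every sufficiently large $\lambda$:
\begin{enumerate}
\item[(i)] some convex $L$-smooth $f:\R^d\to\R$ with PL constant $L/\kappa$ admits an Armijo--Wolfe run from $B_0=\lambda LI$ with $\gap_k\ge\gap_0/2$ for all $k\le c\lambda^{1/2}$;
\item[(ii)] some such $f$ with a unique minimizer admits an Armijo--Wolfe run from $B_0=\lambda LI$ with $\gap_k\ge\gap_0/2$ for all $k\le c\lambda^{1/3}$.
\end{enumerate}
\end{theorem}

The examples extend to every larger dimension by adding $\frac L2\|x'\|^2$ in new variables $x'$ that start at zero.

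Throughout this section, $c$ and $C$ denote positive constants that depend only on $c_2$ and may change from line to line. A \emph{formal run} is a finite sequence $(x_k,g_k,f_k,B_k)$ with $B_0\succ0$ and $g_k\ne0$ that satisfies \eqref{eq:bfgs} and \eqref{eq:AW} for some $\alpha_k>0$. It need not come from a function. Its \emph{Bregman gaps} are
\[
 b(j,k)=f_j-f_k-g_k^\top(x_j-x_k).
\]
A linear change of variables $(x,g,B)\mapsto(\Phi^{-1}x,\Phi^\top g,\Phi^\top B\Phi)$ maps formal runs to formal runs. It preserves $\delta_k$, $\sigma_k$, $h_k$ and $b(j,k)$.

We first build a run that descends at a constant speed for $N$ steps inside a ball of radius $\mathcal O(N)$. We then add a coordinate in which the gradient is large but the matrix is so large that the run hardly moves. Finally we reach this state from a scalar matrix and interpolate.

\begin{lemma}[A snowflake walk]\label{lem:walk}
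There is an absolute constant $n$ such that, for every $N\ge1$, the nonnegative orthant of $\R^n$ contains points $v_0=0,v_1,\dots,v_N$ with
\[
 \|v_{i+1}-v_i\|=1,\qquad \|v_j-v_i\|^2\ge|j-i|,\qquad \|v_i\|\le C\sqrt N .
\]
\end{lemma}

\begin{proof}
Assouad's theorem \cite{assouad1983} states that a doubling metric space, with its metric raised to a power in $(0,1)$, has a bi-Lipschitz embedding into some Euclidean space. Applied to $\R$, it gives absolute constants $q$ and $a\in(0,1]$ and a map $\psi:\R\to\R^q$ with $\psi(0)=0$ and
\[
 a|t-t'|^{1/2}\le\|\psi(t)-\psi(t')\|\le|t-t'|^{1/2}.
\]
The piecewise linear interpolant $\bar\psi$ of $\psi$ at the integers is $1$-Lipschitz, and $\|\bar\psi-\psi\|\le1$ everywhere. Let $Q=16/a^2$ and $\psi_i=\frac Q2\bar\psi(i/Q)$. Then $\|\psi_{i+1}-\psi_i\|\le1/2$, and $\|\psi_i\|\le C\sqrt N$ for $0\le i\le N$. If $m=|j-i|\ge Q^2$, then
\[
 \|\psi_j-\psi_i\|\ge\tfrac Q2\big(a\sqrt{m/Q}-2\big)\ge\tfrac a4\sqrt{Qm}=\sqrt m .
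\]
Append two coordinates in which the point advances around a circle of radius $Q^2$ through the origin, starting at the origin. Choose the chord lengths in $[\sqrt3/2,1]$ so that every full step has length one. For $2\le m\le Q^2$, any $m$ consecutive chords subtend an angle of at most $1.01$. Their endpoints are thus at distance at least $0.8m\ge\sqrt m$.

We now have a walk in $\R^{q+2}$ with the three displayed properties and some radius $C'\sqrt N$. Let $n=q+3$, and identify $\R^{q+2}$ with the hyperplane orthogonal to $\one=(1,\dots,1)\in\R^n$. Precede the walk by $\lceil C'\sqrt{nN}\rceil$ unit steps in the direction $\one$. All points now lie in the orthant, and the separation persists by orthogonality. Keep the first $N$ steps.
\end{proof}

\begin{lemma}[A run of constant speed]\label{lem:slow}
For every $N\ge2$ there is a formal run of $N$ steps in $\R\times\R^n$, with $x_0=0$, $g_0=(1,0)$ and $B_0=I$, such that
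\begin{equation}\label{eq:slow}
 \|g_k\|\le C,\qquad \|x_k\|\le CN,\qquad h_k\ge c,\qquad D_k\le C,\qquad b(j,k)\ge c|j-k|.
\end{equation}
The first coordinate of $x_k$ is at most $-ck$, and its other coordinates are nonnegative.
\end{lemma}

\begin{proof}
Let $\varepsilon=c_2$ and $\theta=1-\varepsilon$. Let $w>0$ be a small constant, to be fixed below, and put $a=\varepsilon+w$. For $r\in\{1,4\}$, choose $T=T(r)\in(\frac12,1)$ and $\tau=\tau(r)$ such that
\begin{equation}\label{eq:T}
 \varepsilon r(1-T)(1+w-\theta T)=(\theta T-w)(\varepsilon T+w),\qquad
 \tau=\frac{w(\theta T-w)}{\varepsilon\theta ra}.
\end{equation}
At $w=0$, the left side of the first equation exceeds the right side at $T=\frac12$ and is smaller at $T=1$. Hence a root exists for all small $w$, and then $0<\tau\le w/\varepsilon^2$.

\emph{A block of two steps.} Let $p,\xi,\phi\in\R^n$ with $\phi^\top\xi=1$. Consider the gradients and steps
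\begin{equation}\label{eq:block}
\begin{gathered}
 g=(1,p),\qquad g'=(\varepsilon,\varepsilon p-w\phi),\qquad g''=(1,p+\phi),\\
 s=(-\tau,0),\qquad s'=(-T-p^\top\xi,\xi).
\end{gathered}
\end{equation}
Suppose that $B=\zeta gg^\top+\diag(0,A)$, where $\zeta>0$, $A\succ0$ and $A\xi=ra\phi$. We claim that $s$ and $s'$ are BFGS steps and that they lead to
\begin{equation}\label{eq:return}
 B''=\frac{\theta}{1-T}\,g''(g'')^\top+\diag\big(0,A-(r-1)a\phi\phi^\top\big).
\end{equation}
After the shear $(t,u)\mapsto(t+p^\top u,u)$ we may assume that $p=0$. The matrix $\diag(0,A-ra\phi\phi^\top)$ annihilates both steps, so both updates leave it unchanged. The remaining computation is two-dimensional. Express gradients in the basis $(1,0),(0,\phi)$ and steps in the dual basis $(1,0),(0,\xi)$. Then $B=\diag(\zeta,ra)$ and $Bs=-\zeta\tau g$. The first update has $y=(-\theta,-w)$, $\delta=\tau$ and $\sigma=\theta\tau$. By the definition of $\tau$,
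\[
 B'=\diag(0,ra)+\frac{yy^\top}{\theta\tau},\qquad
 B's'=(0,ra)+\frac{\varepsilon ra}{w}\,y=-\frac{\theta ra}{w}\,g'.
\]
Thus the second step has $\alpha'=\theta ra/w$, $y'=(\theta,1+w)$, $\delta'=\varepsilon T+w$ and $\sigma'=1+w-\theta T>\delta'$. By \eqref{eq:update} and \eqref{eq:T}, the updated matrix has determinant
\[
 \frac{ra\theta}{\tau}\cdot\frac{\sigma'}{\alpha'\delta'}=\frac{w\sigma'}{\tau\delta'}=\frac{\theta a}{1-T},
\]
and it maps $s'$ to $y'$. Since $\sigma'>0$, these two facts determine a symmetric $2\times2$ matrix. The matrix $\frac\theta{1-T}g''(g'')^\top+\diag(0,a)$ satisfies both, which proves \eqref{eq:return}.

Assign the decreases $D=(1+\varepsilon)\tau/2$ and $D'=\delta'/2$ to the two steps. Both steps then satisfy \eqref{eq:AW}. Their values of $h$ are $1/\zeta$ and $\delta'/\alpha'$.

\emph{The sequence of blocks.} Choose $J$ with $N\le4^J<4N$, and start from $p_0=0$, $\zeta=1$ and $A=a4^JI$. For each coordinate vector $e$ of $\R^n$ in turn, perform $J$ \emph{preparatory} blocks with $r=4$ and
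\[
 (\xi,\phi)=(2^{-j}e,2^{j}e),\qquad j=J-1,\dots,0.
\]
By \eqref{eq:return}, each of them divides one diagonal entry of $A$ by four, and at the end $A=aI$. Then perform $N$ blocks with $r=1$, taking for $\xi=\phi$ the successive steps of the walk in Lemma~\ref{lem:walk}. These blocks leave $A$ unchanged.

Number all blocks from zero, so that block $i$ leads from $x_{2i}$ to $x_{2i+2}$. Put $p_i=\sum_{l<i}\phi_l$ and $u_i=\sum_{l<i}\xi_l$. Then $\|p_i\|,\|\phi_i\|,\|u_i\|\le C\sqrt N$. For $i<j$ we claim that
\begin{equation}\label{eq:positive}
 \sum_{i\le l<l'<j}\phi_l^\top\xi_{l'}\ge0,\qquad \sum_{i\le l<l'<j}\xi_l^\top\phi_{l'}\ge0 .
\end{equation}
A preparatory index $l$ contributes $\phi_l^\top(u_j-u_{l+1})$ to the first sum and $\xi_l^\top(p_j-p_{l+1})$ to the second. These are inner products of vectors with nonnegative entries. The remaining terms involve some number $m$ of consecutive unit steps of the walk, with sum $v$, and they add up to $(\|v\|^2-m)/2\ge0$. This proves \eqref{eq:positive}. We also have
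\begin{equation}\label{eq:tilt}
 \phi_i^\top(u_j-u_i)\ge-|j-i|\qquad\text{for all }i,j.
\end{equation}
If $\|\phi_i\|=1$, this follows from $\|\xi_l\|\le1$. If block $i$ is preparatory, the left side is nonnegative for $j\ge i$, and $\phi_i^\top\xi_l\le1$ for $l<i$.

\emph{Bregman gaps.} By \eqref{eq:block},
\[
 -g_{2i}^\top(x_{2l+2}-x_{2l})=\tau_l+T_l+(p_l-p_i)^\top\xi_l .
\]
Sum over $l$, using \eqref{eq:positive} and $\phi_l^\top\xi_l=1$, to obtain
\[
 -g_{2i}^\top(x_{2j}-x_{2i})\ge
 \begin{cases}\sum_{i\le l<j}T_l,& j>i,\\[2pt] \sum_{j\le l<i}(1-T_l-\tau_l)\ge-\mathcal O(w)|j-i|,& j<i.\end{cases}
\]
Here and below, the constants in $\mathcal O(w)$ depend only on $\varepsilon$. Let $k\in\{2i,2i+1\}$ and $k'\in\{2j,2j+1\}$ with $j\ne i$. Let $S\ge|j-i|/2$ be the sum of the $T_l$ over $\min\{i,j\}\le l<\max\{i,j\}$. The first step of a block changes only the first coordinate, and only by $\mathcal O(w)$. Also, $g_k$ equals either $g_{2i}$ or $\varepsilon g_{2i}-w(0,\phi_i)$. Using \eqref{eq:tilt}, we find that, up to errors $\mathcal O(w)|j-i|$,
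\[
 \begin{array}{lll}
 -g_k^\top(x_{k'}-x_k)\ge\varepsilon S, & f_{k'}-f_k=-\varepsilon S/2 & \text{if } j>i,\\[2pt]
 -g_k^\top(x_{k'}-x_k)\ge0, & f_{k'}-f_k=\varepsilon S/2 & \text{if } j<i.
 \end{array}
\]
In both cases $b(k',k)\ge(\varepsilon/4-\mathcal O(w))|j-i|$. Fix $w$ so small that this coefficient is positive. Within a block, $b(2i,2i+1)=b(2i+1,2i)=\theta\tau_i/2\ge c$. This proves the last inequality in \eqref{eq:slow}.

The bounds on $h_k$ and $D_k$ hold because these numbers take finitely many positive values, none depending on $N$. The first coordinate of $x_k$ is $t_k=g_0^\top x_k=f_k-f_0-b(k,0)\le-ck$. The inequality $b(0,2j)\ge0$ gives $t_{2j}\ge f_{2j}-f_0-p_j^\top u_j\ge-CN$. Finally, stretch the last $n$ coordinates by the factor $\sqrt{a4^J}$. This turns $B_0$ into $I$ and gives $\|g_k\|\le C$ and $\|x_k\|\le CN$. Keep the first $N$ steps.
\end{proof}

The next lemma shows that a coordinate with constant gradient merely rescales the steps in the other coordinates.

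\begin{lemma}[Adding an overestimated coordinate]\label{lem:lift}
Take any formal run and any $G,\beta>0$. Define $\pi_0=1$ and $\pi_{k+1}=\pi_k+G^2/(\beta h_k)$. There is a formal run in one more dimension with $\hat g_0=(g_0,G)$, $\hat B_0=\diag(B_0,\beta)$ and
\[
 \hat s_k=(\pi_{k+1}s_k,\ast),\qquad \hat y_k=(\pi_{k+1}y_k,0),\qquad
 (\hat\delta_k,\hat\sigma_k,\hat D_k)=\pi_{k+1}^2(\delta_k,\sigma_k,D_k),
\]
where $\ast$ denotes an unspecified last entry.
\end{lemma}

\begin{proof}
A shear $(x,t)\mapsto(x,t+v^\top x)$ changes neither the first block of a step nor a gradient difference with last entry zero. We show by induction that, up to such a shear,
\[
 \hat B_k=\diag(B_k,\beta/\pi_k),\qquad \hat g_k=(\pi_kg_k,G).
\]
In these coordinates $\hat h_k=\pi_k^2h_k+\pi_kG^2/\beta=\pi_k\pi_{k+1}h_k$. Choose $\hat\alpha_k=\alpha_k\pi_{k+1}/\pi_k$, and define $\hat y_k$ and $\hat D_k$ as in the statement. The formulas for $\hat s_k$, $\hat\delta_k$ and $\hat\sigma_k$ follow, and so does \eqref{eq:AW}. By \eqref{eq:update},
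\[
 \hat B_{k+1}=\begin{pmatrix}
 B_k-\dfrac{\pi_k}{\pi_{k+1}}\dfrac{g_kg_k^\top}{h_k}+\dfrac{y_ky_k^\top}{\sigma_k} & -\dfrac{Gg_k}{\pi_{k+1}h_k}\\[10pt]
 -\dfrac{Gg_k^\top}{\pi_{k+1}h_k} & \dfrac{\beta}{\pi_{k+1}}
 \end{pmatrix}.
\]
The Schur complement of the last diagonal entry is $B_{k+1}$. The shear with $v=-Gg_k/(\beta h_k)$ therefore turns $\hat B_{k+1}$ into $\diag(B_{k+1},\beta/\pi_{k+1})$. It turns the first block of $\hat g_{k+1}$ into $\pi_kg_k+\pi_{k+1}y_k-Gv=\pi_{k+1}g_{k+1}$.
\end{proof}

\begin{lemma}[The lifted run]\label{lem:lifted}
There is a constant $C_0\ge1$ such that, if $N\ge2$, $G\ge1$ and $\beta\ge C_0NG^2$, then there is a formal run of $N$ steps in $\R\times\R^n\times\R$ with $\hat x_0=0$, $\hat g_0=(1,0,G)$, $\hat B_0=\diag(1,I,\beta)$ and
\[
 \|\hat g_k-\hat g_0\|\le C,\qquad \|\hat x_k\|\le CN,\qquad \hat f_0-\hat f_k\le CN,\qquad \hat b(j,k)\ge c|j-k|.
\]
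Moreover, every iterate $\hat x_k=(t,u,\ast)$ satisfies
\begin{equation}\label{eq:cone}
 t+\sum_{l=1}^n(-u^{(l)})_+\le0,
\end{equation}
where $u^{(l)}$ is the $l$th coordinate of $u$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:lift} to the run of Lemma~\ref{lem:slow}. Since $h_k\ge c$, the increments $\eta_k=\pi_{k+1}-\pi_k$ are at most $\eta/N$, where $\eta\le1$ can be made as small as we wish by enlarging $C_0$. In particular $1\le\pi_k\le2$, which gives the bound on $\hat f_0-\hat f_k$. The first blocks of $\hat x_k$ and $\hat g_k$ are
\[
 x_k+\sum_{p<k}\eta_p(x_k-x_p)\qquad\text{and}\qquad g_k+\sum_{p<k}\eta_p(g_k-g_p).
\]
This proves the gradient bound. It also shows that the first block of $\hat x_k$ is within $C\eta k$ of $x_k$. At $x_k$ the left side of \eqref{eq:cone} is at most $-ck$, so \eqref{eq:cone} holds for small $\eta$.

For $i<j$, each of the gaps $b(j,i)$ and $b(i,j)$ has the form $Z(i,j)=\sum_{i\le l\le l'<j}K_{ll'}$. The entries, with $l<l'$, are
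\[
 \begin{array}{lll}
 K_{ll}=\delta_l-D_l, & K_{ll'}=y_l^\top s_{l'} & \text{for } b(j,i),\\[2pt]
 K_{ll}=\sigma_l-\delta_l+D_l, & K_{ll'}=s_l^\top y_{l'} & \text{for } b(i,j).
 \end{array}
\]
In either case the lift multiplies $K_{ll'}$ by $\pi_{l+1}\pi_{l'+1}$ for all $l\le l'$. Set $Z(p,q)=0$ for $p\ge q$. Then $0\le Z\le CN$ by \eqref{eq:slow}. Write
\[
 \pi_{l+1}=\sum_{i\le p\le l}a_p,\qquad \pi_{l'+1}=\pi_j-\sum_{l'<q<j}\eta_q,
\]
where $a_i=\pi_{i+1}$ and $a_p=\eta_p$ for $p>i$. Exchanging sums gives
\[
 \hat Z(i,j)=\sum_{i\le p<j}a_p\Big(\pi_jZ(p,j)-\sum_{i<q<j}\eta_qZ(p,q)\Big)\ge Z(i,j)-2C\eta\,(j-i).
\]
For small $\eta$, this proves $\hat b(j,k)\ge c|j-k|$.

Finally, $0\le\hat b(k,0)\le\hat b(k,0)+\hat b(0,k)=(\hat g_k-\hat g_0)^\top\hat x_k\le CN$, since this inner product involves only the first blocks. Hence $|\hat g_0^\top\hat x_k|=|\hat f_k-\hat f_0-\hat b(k,0)|\le CN$. As $G\ge1$, the last coordinate of $\hat x_k$ is also at most $CN$ in absolute value.
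\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d=n+2$. Let $N\ge2$, $G$ and $\bar\lambda$ satisfy
\begin{equation}\label{eq:params}
 G^2\ge C_1N,\qquad \bar\lambda\ge C_0NG^2,
\end{equation}
where $C_1$ is a large constant. We construct a run from $B_0=\bar\lambda I$, $x_0=0$ and $f_0=0$.

\emph{Leaving the scalar matrix.} Let $\nu\in(\frac12,1)$ solve $G(1-\nu^2)=\nu$. By continuity there is $\chi\in(\nu^2,\nu^2+1/\bar\lambda)$ such that
\[
 \chi-1/\beta=\nu^2,\qquad\text{where }\beta=\bar\lambda+1/\chi .
\]
Note that $G|1-\chi|\le2$. Let $e_1,\dots,e_d$ be the coordinate vectors of $\R^d$. For $0\le i\le d-2$ set
\[
 g_i=Ge_{i+1},\qquad s_i=-G(e_1+\dots+e_{i+1}),\qquad D_i=G^2/2,
\]
and set $g_{d-1}=Ge_d+G(1-\chi)e_{d-1}$. Induction using \eqref{eq:update} gives, for $i\le d-2$,
\[
 B_i=\sum_{l\le i}(e_{l+1}-e_l)(e_{l+1}-e_l)^\top+\bar\lambda\sum_{l>i}e_le_l^\top,\qquad B_is_i=-\bar\lambda g_i .
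\]
Here $\delta_i=\sigma_i=G^2$, except that $\sigma_{d-2}=\chi G^2$. Thus \eqref{eq:AW} holds when $C_1$ is large. The last update replaces $\bar\lambda e_{d-1}e_{d-1}^\top$ by $\chi^{-1}(e_d-\chi e_{d-1})(e_d-\chi e_{d-1})^\top$. Define
\[
 \Phi z=\big(\nu z^{(d-1)};\ z^{(2)}-z^{(1)},\dots,z^{(d-1)}-z^{(d-2)};\ z^{(d)}-z^{(d-1)}/\beta\big)\in\R\times\R^n\times\R .
\]
Then $\|\Phi\|,\|\Phi^{-1}\|\le C$, and the choices of $\nu$ and $\chi$ give
\[
 B_{d-1}=\Phi^\top\diag(1,I,\beta)\Phi,\qquad g_{d-1}=\Phi^\top(1,0,G).
\]
We may therefore continue with the run of Lemma~\ref{lem:lifted}, setting
\[
 x_{d-1+k}=x_{d-1}+\Phi^{-1}\hat x_k,\qquad g_{d-1+k}=\Phi^\top\hat g_k,\qquad f_{d-1+k}=f_{d-1}+\hat f_k-\hat f_0 .
\]
Call the indices from $d-1$ onward the \emph{tail}. On the tail, $\|g_k-Ge_d\|\le C$.

\emph{Interpolation inequalities.} We claim that, for some constant $L$ depending only on $c_2$,
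\begin{equation}\label{eq:interp}
 b(j,k)\ge\frac{\|g_j-g_k\|^2}{2L}\qquad\text{for all }j,k.
\end{equation}
If both indices are in the tail, this follows from Lemma~\ref{lem:lifted}. If neither is, then $b(j,k)=G^2|j-k|/2$. Now let $i\le d-2$ and let $k$ be in the tail. For $l\le d-1$, the $l$th coordinate of $\Phi^{-1}(t,u,\ast)$ is $t/\nu-\sum_{l\le j\le n}u^{(j)}$, which is nonpositive under \eqref{eq:cone}. Hence $g_i^\top(x_k-x_{d-1})\le0$, and
\[
 b(k,i)\ge b(d-1,i)-(f_{d-1}-f_k)\ge G^2/2-CN .
\]
The vector $x_i-x_{d-1}$ is orthogonal to $e_d$ and has norm at most $CG$, so
\[
 b(i,k)=f_i-f_{d-1}+b(d-1,k)-g_k^\top(x_i-x_{d-1})\ge G^2/2-CG .
\]
For large $C_1$, both gaps are at least $G^2/4$. All gradients have norm at most $2G$, so \eqref{eq:interp} follows.

\emph{The objective.} We use the smooth convex interpolation of \cite{taylor2017}, with one extra piece that enforces quadratic growth. Put
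\[
 z_k=x_k-g_k/L,\qquad F_k=f_k-\|g_k\|^2/(2L),\qquad A_k(z)=F_k+g_k^\top(z-z_k).
\]
Inequality \eqref{eq:interp} is equivalent to $A_k(z_j)\le F_j$. There is a constant $C_2$ with $-C_2G^2\le F_k\le f_k\le0$ for all $k$. Let $f^\star=-2C_2G^2$ and $z_j^\star=z_j-4C_2G\one$. Since $g_k^\top\one\ge G/2$, we have $A_k(z_j^\star)\le f^\star$ for all $j,k$. Make one of the following choices:
\[
 \text{(i)}\quad G^2=C_1N,\quad X=\operatorname{conv}\{z_j^\star\}_j;\qquad\qquad
 \text{(ii)}\quad G=N\ge C_1,\quad X=\{z_0^\star\}.
\]
In both cases $\dist(z_k,X)\le CG$. In case (ii) this uses $\|x_k\|\le C(G+N)$. Choose a constant $\mu_0\in(0,L]$ with $\frac{\mu_0}2\dist(z_k,X)^2\le C_2G^2$ for all $k$, and define
\[
 F(z)=\max\Big\{\max_kA_k(z),\ f^\star+\frac{\mu_0}2\dist(z,X)^2\Big\},\qquad
 f(x)=\min_z\Big\{F(z)+\frac L2\|x-z\|^2\Big\}.
\]
The function $F$ is convex and equals $f^\star$ on $X$. It satisfies $F(z_k)=F_k$ and $g_k\in\partial F(z_k)$. Its Moreau envelope $f$ is convex and $L$-smooth. Since $L(x_k-z_k)=g_k$, we get $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. The formal run is therefore a BFGS run on $f$.

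Moreover, $f=f^\star$ on $X$, and $f\ge f^\star+\frac{\mu_0}4\dist(\cdot,X)^2$ because $\mu_0\le L$. Thus $X$ is the solution set. Convexity gives $f(x)-f^\star\le\|\nabla f(x)\|\dist(x,X)$, so the PL condition holds with $\mu=\mu_0/8$. Along the whole run, $\gap_k\ge C_2G^2=\gap_0/2$.

Finally, take $\bar\lambda=\lambda L$. Condition \eqref{eq:params} permits $N=\lfloor c\lambda^{1/2}\rfloor$ in case (i) and $N=\lfloor c\lambda^{1/3}\rfloor$ in case (ii). Multiplying $f$ and $B_0$ by a common factor gives any prescribed value of $L$.
\end{proof}

\section{Logarithmic delay under strong convexity}

Strong convexity rules out the behavior in Theorem~\ref{thm:lower}. The following theorem recovers the linear rate of \cite{jin2024non,ding2026}, up to an absolute constant, after a delay that is logarithmic in the eigenvalues of $B_0$.

\begin{theorem}[Logarithmic delay]\label{thm:strong}
Let $f$ be $\mu$-strongly convex and $L$-smooth, and put $\kappa=L/\mu$ and $m=100\kappa/\gamma$. Then
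\[
 \gap_k\le\exp\Big(-\frac{\gamma k}{20\kappa}\Big)\gap_0\qquad\text{for all }k\ge\max\{\Gamma,mE_m\}.
\]
Here $mE_m\le\min\{\Lambda,\ md\log(1+\lambda_1/m)\}$. In particular, $k_{1/2}=\mathcal O(\gamma^{-1}\kappa d\log\lambda)$ if $LI\preceq B_0\preceq\lambda LI$ and $\lambda\ge2$.
\end{theorem}

\begin{proof}
We track the decrease available to a proximal step in the metric $B_i$. Let $\epsilon=\mu/(mL)$, and define
\[
 \psi_i(z)=f(z)+\frac\epsilon2V_i(z),\qquad P_i=f_i-\min\psi_i\in(0,\gap_i],\qquad
 |v|_i^2=\frac\epsilon2v^\top(B_i+mLI)v .
\]
Since $\epsilon mL=\mu$, the function $\psi_i-|\cdot|_i^2$ is convex. Also $\psi_i(x_i)=f_i$ and $\nabla\psi_i(x_i)=g_i$. Hence
\begin{equation}\label{eq:Pupper}
 P_i\le\max_v\big\{-g_i^\top v-|v|_i^2\big\}=\frac{m\kappa}2\rho_ih_i .
\end{equation}
Let $z_i$ minimize $\psi_i$. Fix $z$ and put $Y=\psi_i(z)-\min\psi_i$. The same convexity gives $|z-z_i|_i^2\le Y$ and $|x_i-z_i|_i^2\le P_i$. Therefore
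\[
 |x_i-z|_i^2\le\big(\sqrt{P_i}+\sqrt Y\big)^2\le\frac{P_i}{1-\rho_i}+\frac Y{\rho_i}.
\]
By Lemma~\ref{lem:energy},
\[
 \psi_{i+1}(z)\ge\psi_i(z)-\rho_i|x_i-z|_i^2\ge\min\psi_i-\frac{\rho_iP_i}{1-\rho_i}.
\]
Minimizing over $z$ and using \eqref{eq:Pupper}, we obtain
\begin{equation}\label{eq:Prec}
 P_{i+1}\le\frac{P_i}{1-\rho_i}-D_i\le P_ie^{\ell_i-t_i},\qquad\text{where }
 t_i=\frac{2e^{-\ell_i}}{m\kappa}\cdot\frac{D_i}{\rho_ih_i}.
\end{equation}
Since $k\ge mE_m$, Lemma~\ref{lem:shift} gives $\sum_{i<k}\rho_i\le\sum_{i<k}\ell_i\le3k/m$. Since $k\ge\Gamma$, we have $\gamma_k\ge\gamma/(2e)$. Apply AM-GM and then Lemma~\ref{lem:det} with $Q_i=\rho_ih_i$:
\[
 \frac1k\sum_{i<k}t_i\ge\frac{2e^{-3/m}}{m\kappa}\cdot\frac{\gamma_km}3\ge\frac{e^{-1.03}\gamma}{3\kappa}\ge\frac{11}m .
\]
Thus \eqref{eq:Prec} yields $P_k\le e^{-8k/m}\gap_0$.

To return to the function gap, let $t=(1+\|B_k\|/(mL))^{-1}$ and $z=x_k+t(x^\star-x_k)$. Strong convexity gives
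\[
 \psi_k(z)\le f_k-t\gap_k-\frac t2\big(\mu(1-t)-\epsilon t\|B_k\|\big)\|x_k-x^\star\|^2=f_k-t\gap_k ,
\]
so $\gap_k\le P_k/t$. Finally, $\|B_k\|\le L(\lambda_1+k)$ implies $1/t\le e^{E_m+2k/m}\le e^{3k/m}$. Hence $\gap_k\le e^{-5k/m}\gap_0$, as claimed. The bounds on $mE_m$ follow directly from its definition.
\end{proof}

\begin{proposition}[The logarithm is necessary]\label{prop:log}
Let $f(x)=\frac L2x^\top\diag(1,\frac19)x$ on $\R^2$, with $x_0=(1,9)$ and $B_0=\lambda LI$. Let every step be $1-c_2$ times the exact line-search step. Then \eqref{eq:AW} holds, and $k_{1/2}\ge c\log\lambda$ for large $\lambda$, where $c>0$ depends only on $c_2$.
\end{proposition}

\begin{proof}
These steps have $\sigma_k=(1-c_2)\delta_k$ and $D_k=(1+c_2)\delta_k/2$, so \eqref{eq:AW} holds. The minimum of $f$ on the first search line is $0.64\gap_0$. Change variables and scale so that $f=\frac12\|x\|^2$ and $\|x_0\|=1$. Then $B_0\succeq\lambda I$, $y_k=s_k$, and the first search line is at distance $0.8$ from the origin.

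For $k\ge1$, the matrix $B_k$ has eigenvalue $1$ along $s_{k-1}$ and a second eigenvalue $\beta_k=\det B_k$. Let $p_k,q_k\in[0,1]$ be the lengths of the components of $x_k$ along and across $s_{k-1}$. Then $p_1=0.6c_2$, and $\beta_1\ge\lambda$ by \eqref{eq:update}. In this eigenbasis, $s_k$ is parallel to $(p_k,q_k/\beta_k)$. As long as $\beta_kp_k^2\ge1$,
\[
 p_{k+1}=c_2\frac{p_k^2+q_k^2/\beta_k}{(p_k^2+q_k^2/\beta_k^2)^{1/2}}\ge c_2p_k,\qquad
 \beta_{k+1}=\beta_k\frac{p_k^2+q_k^2/\beta_k^2}{p_k^2+q_k^2/\beta_k}\ge\frac{\beta_k}2 .
\]
By induction, $\beta_kp_k^2\ge\lambda^{1/2}$ for $1\le k\le c\log\lambda$. For these $k$, the angle between consecutive search lines is at most $1/(\beta_kp_k)\le\lambda^{-1/2}$. Each step has length at most one. The iterates therefore stay within $\mathcal O(\lambda^{-1/2}\log^2\lambda)$ of the first search line, and $\gap_k\ge(0.64-o(1))\gap_0$.
\end{proof}

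\section{Conclusion}

In fixed dimension, overestimating the curvature by a factor $\lambda$ delays BFGS, in the worst case, by order $\lambda^{1/2}$ on convex PL functions, by $\lambda^{1/3+o(1)}$ when the minimizer is unique, and by order $\log\lambda$ under strong convexity. Strong convexity can thus be dropped from the linear rate, but not from fast self-correction. Two points remain open. The bounds in the middle case differ by a factor $\log^{2/3}\lambda$. Also, the lower bounds use step sizes chosen among those that satisfy the Armijo--Wolfe conditions, and we have not shown that an exact line search or a particular bracketing routine attains them.

\end{document}
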